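\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Amf}{\mathfrak{A}}
\newcommand{\Bmf}{\mathfrak{B}}
\newcommand{\Dmf}{\mathfrak{D}}
\newcommand{\Gmf}{\mathfrak{G}}
\newcommand{\Kmf}{\mathfrak{K}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\act}{\mathsf{act}}
\newcommand{\goal}{\mathsf{goal}}

\title{(\ALC,UCQ) and Monadic Disjunctive Datalog:\\
A Short Proof through Positive Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

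\begin{document}
\maketitle

\begin{abstract}
An \emph{ontology-mediated query} asks for those answers to a database query that hold in every model of an ontology containing the data. Bienvenu, ten Cate, Lutz, and Wolter showed that \ALC-ontologies with unions of conjunctive queries define exactly the queries of monadic disjunctive datalog. (This holds on non-empty instances; the empty instance causes one trivial exception.) We give a short and self-contained proof, which covers ontologies in the unary negation fragment at no extra cost. It has three steps. First, all negation is removed from the ontology by adding disjuncts to the query. Second, a pigeonhole argument selects finitely many models of the resulting ontology. Third, a program guesses which of these models to attach to each data element, and evaluates the query on the result. Since every guess produces a model, the program never has to check the ontology.
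\end{abstract}

\section{Introduction}

In ontology-based data access (OBDA), a database is read as a partial description of the world, and an ontology constrains the ways in which it may be completed. A tuple counts as an answer to a query if it is an answer in all completions. A completion may contain any number of new elements, so it is not obvious that these answers can be defined in a rule language whose variables range only over the data.

Bienvenu, ten Cate, Lutz, and Wolter \cite[Theorem~1]{BCLW} proved that they can, and identified the rule language exactly. The language (\ALC,UCQ), which combines ontologies in the description logic \ALC\ with unions of conjunctive queries, is equivalent to monadic disjunctive datalog (MDDlog). This theorem links OBDA to the logic MMSNP of Feder and Vardi \cite{FV}, and it underlies results on dichotomies, containment, and rewritability \cite{BCLW,BL,FKL}.

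The difficult direction leads from ontologies to programs. In \cite{BCLW}, the program guesses for each data element a \emph{type}, which is a set of subconcepts and small queries. Its other rules come from asking which configurations of types are realizable, and which imply the query, in the models whose labels agree with their types. The correctness proof glues such models onto the data. It needs an induction on concepts to see that the result satisfies the ontology, and a decomposition of the query into subqueries that are recovered from the types. A second, longer induction handles the unary negation fragment (UNFO) \cite[Theorem~6]{BCLW}.

The aim of this paper is to do without that apparatus. Gluing can damage a model only if the ontology contains negation, and a union of conjunctive queries can absorb all of the negation. After this is done, \emph{any} models can be glued onto \emph{any} data. The program can therefore guess actual models, from a fixed finite list, and each of its goal rules is obtained by evaluating the query in a single structure. No consistency rules, realizability or implication tests, or induction on concepts remain, and the query is never cut into subqueries.

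In Section~\ref{sec:main}, we prove the theorem for \ALC\ and UNFO at once, for queries of any arity and relations of any positive arity. The proof uses no external result. It establishes the equivalence on non-empty instances, and shows that admitting the empty instance affects only the Boolean query that is always true, which MDDlog as defined in \cite{BCLW} cannot express. We then add role inclusions and inverses, and show that the program can be computed. Only this last point relies on a cited theorem. In Section~\ref{sec:mmsnp}, we read off the equivalence with the complement of MMSNP, again on non-empty instances.

\medskip\noindent\textbf{Related Work.}
The equivalences proved here are due to \cite{BCLW}; see also the journal version \cite{BCLW14}. From that work we keep the ideas of attaching one structure to each data element and of comparing elements by the small conjunctive queries they satisfy. The easy translation from programs to ontologies is theirs as well. Lemma~\ref{lem:pos} is a variant of the Scott-style normal form by which B\'ar\'any, ten Cate, and Segoufin \cite{BCS} reduce satisfiability with guarded negation to query answering. The relation $\preceq$ below is a one-round, one-sided form of the bisimulations of \cite{CS}. Attaching fixed structures to labelled elements is a source-to-target chase, as in data exchange \cite{FKMP}. Our contribution is the way these ideas are combined, with fixed models of a positive ontology taking the place of types.

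An earlier, resolution-based translation into disjunctive datalog, which preserves the entailed facts, is given in \cite{HMS}. Later translations into MDDlog \cite{BL,FKL} keep close track of several size parameters in order to obtain tight complexity bounds. We do not reprove those finer bounds.

\section{Preliminaries}

\noindent\textbf{Instances and Structures.}
A \emph{schema} $\Sbf$ is a finite non-empty set of relation symbols of positive arity. An \emph{$\Sbf$-instance} $\Dmf$ is a finite set of facts over $\Sbf$, and $\adom(\Dmf)$ is the set of elements in these facts. A \emph{structure} consists of a non-empty domain and a set of facts over it. As in \cite{BCLW}, structures are finite. We view a non-empty instance $\Dmf$ as a structure with domain $\adom(\Dmf)$. We write $\Bmf|X$ for the substructure of $\Bmf$ induced by those of its elements that lie in $X$. A \emph{pointed structure} $(\Bmf,b)$ has a distinguished element, which homomorphisms of pointed structures must preserve.

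\smallskip\noindent\textbf{Positive Formulas.}
A formula is \emph{positive} if it is built from relational atoms and equalities using $\wedge$, $\vee$, and $\exists$. Unions of conjunctive queries (UCQs), in which equality is allowed, are positive. Every positive formula $q(\ybf)$ has the following two properties.
\begin{itemize}
\item[(P1)] If $\Amf\models q(\abf)$ and $h:\Amf\to\Bmf$ is a homomorphism, then $\Bmf\models q(h(\abf))$.
\item[(P2)] There is a $k\geq1$ such that, whenever $\Amf\models q(\abf)$, we have $\Amf|X\models q(\abf)$ for some non-empty set $X$ of at most $k$ elements that includes $\abf$.
\end{itemize}
To see both, put $q$ in prenex form. For (P2), let $X$ consist of $\abf$ and the witnesses for the quantifiers.

\smallskip\noindent\textbf{Ontology-Mediated Queries.}
An \emph{ontology} $\Omc$ is a finite set of first-order sentences without constants or function symbols. An \emph{ontology-mediated query} is a triple $Q=(\Sbf,\Omc,q)$ with $q(\ybf)$ positive. For an $\Sbf$-instance $\Dmf$, a tuple $\abf$ over $\adom(\Dmf)$ belongs to $Q(\Dmf)$ if $q(\abf)$ holds in every model of $\Omc$ that contains $\Dmf$. Such a model in which $q(\abf)$ fails is a \emph{countermodel}. For an ontology language $\mathcal L$, we write ($\mathcal L$,UCQ) for the class of all $Q$ with $\Omc$ in $\mathcal L$ and $q$ a UCQ over the symbols of $\Sbf$ and $\Omc$.

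\smallskip\noindent\textbf{Ontology Languages.}
The formulas of UNFO are built like positive formulas, but one may also negate a formula that has at most one free variable. An \ALC-ontology consists of inclusions $C\sqsubseteq D$ between \emph{concepts}, which are built from unary symbols, $\top$, and $\bot$ using $\neg$, $\sqcap$, $\sqcup$, $\exists R$, and $\forall R$, with $R$ binary. A concept stands for a formula with one free variable: $\exists R.C$ means $\exists y\,(R(x,y)\wedge C(y))$, $\forall R.C$ means $\neg\exists R.\neg C$, and the other constructors are Boolean. The inclusion $C\sqsubseteq D$ means $\neg\exists x\,(C(x)\wedge\neg D(x))$. Hence \ALC\ is contained in UNFO.

\smallskip\noindent\textbf{Monadic Disjunctive Datalog.}
An \emph{MDDlog program} $\Pi$ over $\Sbf$ is a finite set of rules of the forms
\[
A_1(x_1)\vee\dots\vee A_m(x_m)\leftarrow\beta\quad(m\geq0)
\qquad\text{and}\qquad
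\goal(\ubf)\leftarrow\beta .
\]
The $A_i$ are unary \emph{auxiliary} symbols outside $\Sbf$. The body $\beta$ is a non-empty conjunction of atoms over $\Sbf$ and the auxiliary symbols, and it contains all variables of the head. A tuple $\abf$ over $\adom(\Dmf)$ belongs to $\Pi(\Dmf)$ if every instance that contains $\Dmf$ and satisfies the rules contains $\goal(\abf)$. A program that uses the auxiliary symbol $\adom$ tacitly includes the rules $\adom(x_i)\leftarrow R(x_1,\dots,x_n)$ for all $R\in\Sbf$ and all positions $i$.

\section{OBDA and Monadic Disjunctive Datalog}\label{sec:main}

We prove Theorems~1 and~6 of \cite{BCLW} together, in the following form.

\begin{theorem}\label{thm:main}
On non-empty instances, (\ALC,UCQ), (UNFO,UCQ), and MDDlog define the same queries. This remains so when the empty instance is admitted, except that the Boolean query that is true on all instances belongs to the first two languages and not to the third.
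\end{theorem}

Since \ALC\ is contained in UNFO, it is enough to translate (UNFO,UCQ) into MDDlog and MDDlog into (\ALC,UCQ). Instances are non-empty until the last paragraph of the proof.

\subsection{From Ontologies to Programs}\label{sec:forward}

We begin by removing negation from the ontology.

\begin{lemma}\label{lem:pos}
Every ontology-mediated query with a UNFO-ontology is equivalent to one whose ontology is a single sentence $\forall x\,p(x)$ with $p$ positive.
\end{lemma}

\begin{proof}
Write the ontology as $\forall x\,p(x)$, where $x$ is a new variable and $p$ is the conjunction of $x=x$ and the given sentences. We may assume that each negated formula has exactly one free variable, because for a sentence $\varphi$ we can write $\neg\varphi$ as $\exists z\,\neg(\varphi\wedge z=z)$.

If $p$ is not positive, it has a subformula $\neg\varphi(z)$ with $\varphi$ positive. Replace this subformula with $N(z)$, for a fresh unary symbol $N$. Then add the conjunct $N(x)\vee\varphi(x)$ to $p$, and add the disjunct $\exists z\,(N(z)\wedge\varphi(z))$ to the query $q$. In a new countermodel, the added conjunct holds everywhere and the added disjunct fails, which says precisely that $N$ is the complement of $\varphi$. So the new countermodels are exactly the old ones expanded by this interpretation of $N$. The formula $q$ is still positive and $p$ has one negation fewer. Repeat until none is left.
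\end{proof}

Now fix $Q=(\Sbf,\Omc,q)$ with $\Omc=\{\forall x\,p(x)\}$ and $p$ positive, and fix $k$ as in (P2) for $q$. For pointed models of $\Omc$, write $(\Gmf,g)\preceq(\Bmf,b)$ if, for every set $X$ of at most $k$ elements, there is a homomorphism from $\Gmf|(X\cup\{g\})$ to $\Bmf$ that sends $g$ to $b$.

\begin{lemma}\label{lem:finite}
There are finitely many pointed models $(\Gmf_1,g_1),\dots,(\Gmf_r,g_r)$ of $\Omc$ such that every pointed model $(\Bmf,b)$ of $\Omc$ satisfies $(\Gmf_i,g_i)\preceq(\Bmf,b)$ for some $i$.
\end{lemma}

\begin{proof}
Up to isomorphism, there are finitely many pointed structures with at most $k+1$ elements over the symbols of $Q$. Group the pointed models of $\Omc$ according to which of these small structures map homomorphically into them, and choose one model from each group. If $(\Gmf,g)$ is chosen from the group of $(\Bmf,b)$, then each small pointed substructure of $(\Gmf,g)$ maps into $(\Gmf,g)$, and hence into $(\Bmf,b)$.
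\end{proof}

\noindent\textbf{The Program.}
Let $\Amf$ be an $\Sbf$-structure and $c$ a colouring of its elements with $1,\dots,r$. Form $\Amf^c$ by attaching to each element $a$ its own copy $(\Kmf_a,a)$ of $(\Gmf_{c(a)},g_{c(a)})$. The copies are pairwise disjoint, and the facts of $\Amf^c$ are those of $\Amf$ and those of the copies. Every element of $\Amf^c$ lies in a copy and satisfies $p$ there. By (P1), it satisfies $p$ in $\Amf^c$. Thus
\begin{equation}\label{eq:model}
\Amf^c\models\Omc\qquad\text{for all $\Amf$ and all $c$.}
\end{equation}

The program $\Pi$ uses fresh unary symbols $C_1,\dots,C_r$. It guesses a colouring with the rule
\begin{equation}\label{eq:guess}
C_1(x)\vee\dots\vee C_r(x)\leftarrow\adom(x),
\end{equation}
whose head is empty if $\Omc$ has no model. Further, consider any $\Sbf$-structure $\Amf$ whose elements are among the variables $z_1,\dots,z_k$, any colouring $c$ of $\Amf$, and any tuple $\ubf$ of elements of $\Amf$. If $\Amf^c\models q(\ubf)$, then $\Pi$ contains the rule
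\begin{equation}\label{eq:goal}
\goal(\ubf)\leftarrow\bigwedge_{\alpha\text{ a fact of }\Amf}\alpha\ \wedge\bigwedge_{z\text{ an element of }\Amf}C_{c(z)}(z).
\end{equation}
There are finitely many such rules, so $\Pi$ is an MDDlog program.

\begin{lemma}\label{lem:correct}
$Q(\Dmf)=\Pi(\Dmf)$ for every non-empty $\Sbf$-instance $\Dmf$.
\end{lemma}

\begin{proof}
``$\subseteq$''. Let $\abf\in Q(\Dmf)$, and let $\Dmf'\supseteq\Dmf$ satisfy $\Pi$. By \eqref{eq:guess}, there is a colouring $c$ of $\Dmf$ with $C_{c(d)}(d)\in\Dmf'$ for all $d$. By \eqref{eq:model}, $\Dmf^c$ is a model of $\Omc$ that contains $\Dmf$, so $\Dmf^c\models q(\abf)$. Take $X$ as in (P2), and let $\Amf$ be the substructure of $\Dmf$ induced by those $d$ whose copy $\Kmf_d$ meets $X$. Then $\Amf$ has at most $k$ elements, including $\abf$. Since $\Amf^c$ contains $\Dmf^c|X$, it satisfies $q(\abf)$. Up to renaming elements as variables, $\Amf$, $c$, and $\abf$ therefore give a rule \eqref{eq:goal}, and this rule forces $\goal(\abf)\in\Dmf'$.

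``$\supseteq$''. Let $\abf\in\Pi(\Dmf)$, and let $\Bmf$ be a model of $\Omc$ that contains $\Dmf$. For each $d\in\adom(\Dmf)$, use Lemma~\ref{lem:finite} to choose an $i$ with $(\Gmf_i,g_i)\preceq(\Bmf,d)$, and add $C_i(d)$ and $\adom(d)$ to $\Dmf$. Then add the goal facts that the rules \eqref{eq:goal} demand. The result satisfies $\Pi$, so it contains $\goal(\abf)$. Hence there are $\Amf$, $c$, $\ubf$ with $\Amf^c\models q(\ubf)$ and a homomorphism $h:\Amf\to\Dmf$ such that
\[
h(\ubf)=\abf\qquad\text{and}\qquad(\Kmf_z,z)\preceq(\Bmf,h(z))\ \text{ for every element $z$ of $\Amf$.}
\]
Take $X$ as in (P2) for $\Amf^c\models q(\ubf)$. For each $z$, extend $h$ by a homomorphism from $\Kmf_z|(X\cup\{z\})$ to $\Bmf$ that sends $z$ to $h(z)$. These extensions do not conflict, because the copies are disjoint. Every fact of $\Amf^c$ belongs to $\Amf$ or to a single copy, so the extended map gives a homomorphism from $\Amf^c|X$ to $\Bmf$. By (P1), $\Bmf\models q(\abf)$.
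\end{proof}

\begin{example}
Let $\Sbf=\{R\}$, $\Omc=\{\top\sqsubseteq P\sqcup\exists R.P\}$, and $q(y)=\exists z\,(R(y,z)\wedge P(z))$. The ontology already has the form $\forall x\,p(x)$ with $p$ positive. The models $\{P(g_1)\}$ and $\{R(g_2,e),P(e)\}$ are as required in Lemma~\ref{lem:finite}. Omitting redundant goal rules, we obtain the program
\[
C_1(x)\vee C_2(x)\leftarrow\adom(x),\qquad
\goal(y)\leftarrow R(y,z)\wedge C_1(z),\qquad
\goal(y)\leftarrow C_2(y).
\]
To avoid $\goal(a)$, one must give colour $1$ to $a$ and colour $2$ to all its successors. So the answers are the elements $a$ with $R(a,a)$.
\end{example}

\subsection{From Programs to Ontologies}\label{sec:back}

This direction follows \cite{BCLW}. Let $\Pi$ be an MDDlog program over $\Sbf$. For each auxiliary symbol $A$, take a fresh unary symbol $\bar A$ and put $\top\sqsubseteq A\sqcup\bar A$ into $\Omc$. Let $\ybf$ be a tuple of fresh answer variables, and let $\act(\ybf)$ be the positive formula stating that each of them occurs in some $\Sbf$-fact. Each rule of $\Pi$, with variables $\xbf$, contributes one disjunct to $q(\ybf)$:
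\[
\begin{array}{rcl}
\goal(\ubf)\leftarrow\beta
&\text{ gives }&\exists\xbf\,(\beta\wedge\ubf=\ybf),\\[1mm]
A_1(x_1)\vee\dots\vee A_m(x_m)\leftarrow\beta
&\text{ gives }&\act(\ybf)\wedge\exists\xbf\,(\beta\wedge\bar A_1(x_1)\wedge\dots\wedge\bar A_m(x_m)).
\end{array}
\]
Multiplying out $\act$ turns $q$ into a UCQ. Let $Q=(\Sbf,\Omc,q)$, and let $\abf$ be a tuple over $\adom(\Dmf)$.

An instance that contains $\Dmf$, satisfies $\Pi$, and omits $\goal(\abf)$ becomes a countermodel when each $\bar A$ is interpreted as the complement of $A$. Conversely, a countermodel satisfies every non-goal rule: when the body holds, some $\bar A_i(x_i)$ fails, and so $A_i(x_i)$ holds. Moreover, no goal rule demands $\goal(\abf)$ in it. Restrict it to $\adom(\Dmf)$, drop the symbols $\bar A$, and add the goal facts that are demanded. The result contains $\Dmf$, satisfies $\Pi$, and omits $\goal(\abf)$. Hence $Q(\Dmf)=\Pi(\Dmf)$.

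\smallskip\noindent\textbf{The Empty Instance.}
Only Boolean queries can have an answer on the empty instance. Every program is false there, since rule bodies are non-empty. The query $Q$ just constructed is false there too, as witnessed by the one-element model whose only facts are the $\bar A$-facts. So the translation of this subsection remains correct. The translation of Section~\ref{sec:forward} remains correct unless the given $Q$ is true on the empty instance. In that case $q$ holds in all models of $\Omc$, so $Q$ is true on all instances. No program defines this query, whereas $(\Sbf,\{\top\sqsubseteq A\},\exists x\,A(x))$ does. Theorem~\ref{thm:main} is proved.\qed

\subsection{Extensions}

The proof never uses the finiteness of the models of $\Omc$. Theorem~\ref{thm:main} thus also holds when answers are defined through unrestricted models, with no appeal to finite controllability.

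\smallskip\noindent\textbf{Roles.}
An $\mathcal{ALCHIU}$-ontology may also use role inclusions, inverse roles, and the universal role. It is the union of a UNFO-ontology $\Omc$ and a set $H$ of inclusions $R\subseteq T$ and $R^{-1}\subseteq T$ between binary relations. We recover Theorem~3(1) of \cite{BCLW}.

\begin{corollary}
On non-empty instances, ($\mathcal{ALCHIU}$,UCQ) and MDDlog define the same queries.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to eliminate $H$. In $\Omc$ and $q$, replace each binary atom $T(u,v)$ with the disjunction of all $R(u,v)$ such that $H\models R\subseteq T$ and all $R(v,u)$ such that $H\models R^{-1}\subseteq T$. This gives a UNFO-ontology $\Omc'$ and a positive formula $q'$. A structure satisfies a rewritten formula if and only if its closure under $H$ satisfies the original formula. So the closure of a countermodel for $(\Sbf,\Omc',q')$ is a countermodel for $(\Sbf,\Omc\cup H,q)$. A countermodel for the latter is its own closure, and hence is a countermodel for the former.
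\end{proof}

\noindent\textbf{Computing the Program.}
Applications to decision problems need an effective translation. For this we use the theorem of ten Cate and Segoufin \cite{CS} that it is decidable whether a UNFO sentence has a finite model.

\begin{proposition}
The program of Section~\ref{sec:forward} can be computed from the given query in (UNFO,UCQ). If the arity of relation symbols is bounded by a constant, its size is at most doubly exponential.
\end{proposition}

\begin{proof}
Only the choice in Lemma~\ref{lem:finite} is not plainly effective. That a given pointed structure maps into $(\Bmf,x)$ is expressed by a positive formula with the single free variable $x$. Each potential group is therefore described by a conjunction $\gamma(x)$ of such formulas and their negations. It is non-empty if and only if the UNFO sentence $\neg\exists x\,\neg p(x)\wedge\exists x\,\gamma(x)$ has a finite model. We decide this, and if the answer is yes, we find a member by enumeration.

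Let $n$ be the size of the given query. Lemma~\ref{lem:pos} increases the size only linearly, because a formula that has been moved lies under no negation and is never moved again. So $k=O(n)$, there are $2^{n^{O(1)}}$ structures with at most $k+1$ elements, and $r\leq2^{2^{n^{O(1)}}}$. The program has at most $2^{n^{O(1)}}r^k$ goal rules, each with polynomially many atoms.
\end{proof}

\section{OBDA and MMSNP}\label{sec:mmsnp}

The same two constructions give the connection with MMSNP from \cite[Proposition~2]{BCLW}. An \emph{MMSNP formula} $\Phi(\ybf)$ over $\Sbf$ has the form $\exists A_1\cdots\exists A_\ell\,\forall\xbf\,\psi$. Here the $A_i$ are unary, and $\psi$ is a conjunction of implications. Each premise is a conjunction of $\Sbf$-atoms, $A_i$-atoms, and equalities, and each conclusion is a disjunction of $A_i$-atoms; either may be empty. The associated \emph{coMMSNP query} returns the tuples $\abf$ over $\adom(\Dmf)$ with $\Dmf\not\models\Phi(\abf)$.

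\begin{corollary}
On non-empty instances, coMMSNP defines the same queries as the three languages of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
For the program of Section~\ref{sec:forward}, we have $\abf\notin\Pi(\Dmf)$ if and only if $\adom(\Dmf)$ can be covered by sets $C_1,\dots,C_r$ so that no goal rule demands $\goal(\abf)$. This is expressed in MMSNP by the clause $C_1(x)\vee\dots\vee C_r(x)$ together with an implication $\beta\wedge\ubf=\ybf\to\bot$ for each rule $\goal(\ubf)\leftarrow\beta$.

Conversely, given $\Phi$, let $\Omc$ consist of the inclusions $\top\sqsubseteq A_i\sqcup\bar A_i$. For each implication $\beta\to\bigvee_j A_{i_j}(v_j)$, give $q(\ybf)$ the disjunct $\exists\xbf\,(\act(\xbf,\ybf)\wedge\beta\wedge\bigwedge_j\bar A_{i_j}(v_j))$. Sets that witness $\Dmf\models\Phi(\abf)$, together with their complements, expand $\Dmf$ to a countermodel. In any countermodel, the restrictions of the $A_i$ to $\adom(\Dmf)$ witness $\Dmf\models\Phi(\abf)$.
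\end{proof}

\section{Conclusion}

The translation from (UNFO,UCQ) into MDDlog rests on two observations: models of a positive ontology can be attached to the data freely, and a fixed UCQ distinguishes only finitely many of them. The first step enlarges the query, so it does not preserve atomic queries. The characterizations in \cite{BCLW} for atomic queries, as well as those for the guarded fragment, are separate results that are not reproved here. It would be interesting to know whether a more economical choice of the models $\Gmf_i$ yields the finer size bounds of \cite{BL} by an equally short argument.

\begin{thebibliography}{9}

\bibitem{BCS}
V.~B\'ar\'any, B.~ten Cate, and L.~Segoufin.
Guarded negation.
\emph{Journal of the ACM}, 62(3), 2015.

\bibitem{BCLW}
M.~Bienvenu, B.~ten Cate, C.~Lutz, and F.~Wolter.
Ontology-based data access: A study through disjunctive datalog, CSP, and MMSNP.
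In \emph{PODS}, pages 213--224, 2013. Version with proofs: arXiv:1301.6479.

\bibitem{BCLW14}
M.~Bienvenu, B.~ten Cate, C.~Lutz, and F.~Wolter.
Ontology-based data access: A study through disjunctive datalog, CSP, and MMSNP.
\emph{ACM Transactions on Database Systems}, 39(4), Article~33, 2014.

\bibitem{BL}
P.~Bourhis and C.~Lutz.
Containment in monadic disjunctive datalog, MMSNP, and expressive description logics.
In \emph{KR}, 2016. arXiv:2010.11842.

\bibitem{CS}
B.~ten Cate and L.~Segoufin.
Unary negation.
\emph{Logical Methods in Computer Science}, 9(3), 2013. arXiv:1309.2069.

\bibitem{FKMP}
R.~Fagin, P.~G. Kolaitis, R.~J. Miller, and L.~Popa.
Data exchange: Semantics and query answering.
\emph{Theoretical Computer Science}, 336(1), 2005.

\bibitem{FV}
T.~Feder and M.~Y. Vardi.
The computational structure of monotone monadic SNP and constraint satisfaction: A study through datalog and group theory.
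\emph{SIAM Journal on Computing}, 28(1), 1998.

\bibitem{FKL}
C.~Feier, A.~Kuusisto, and C.~Lutz.
Rewritability in monadic disjunctive datalog, MMSNP, and expressive description logics.
\emph{Logical Methods in Computer Science}, 15(2), 2019. arXiv:1701.02231.

\bibitem{HMS}
U.~Hustadt, B.~Motik, and U.~Sattler.
Reasoning in description logics by a reduction to disjunctive datalog.
\emph{Journal of Automated Reasoning}, 39(3), 2007.

\end{thebibliography}

\end{document}
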